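# Sharp limits for informative simultaneous confidence intervals in graphical testing of normal means

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative simultaneous confidence intervals (SCIs) for graphical test procedures give up rejections in return for lower bounds that move away from the null hypotheses. We study how much must be given up when $m$ estimates are normal with known standard errors. The intervals of Brannath, Kluge and Scharpenberg invert weighted Bonferroni tests whose weights are continuous in the parameter. We show that such intervals can guarantee the rejections of the graph only up to level $\alpha/K$. The sharp constant $K$ is $1+1/2+\dots+1/m$ for the Bonferroni-Holm procedure and $m$ for the fixed sequence. We then construct informative SCIs with an arbitrarily small power loss $\varepsilon$, and prove matching lower bounds in a class that contains all informative SCIs. In this class, the least worst-case mean width at which a graphical test can be reproduced is the value of a finite optimization problem. Under arbitrary dependence, if one hypothesis can collect the whole level, the least worst-case total width at power loss $\varepsilon\to0$ is $z_\alpha+(m-1)z_\varepsilon+o(1)$ standard errors. For every budget on the width we also find the best step-down test between Bonferroni and Holm.

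## 1 Introduction

### 1.1 Rejections and information

A confirmatory trial with several hypotheses should report effect sizes as well as test decisions. The SCIs of Strassburger and Bretz (2008) and Guilbaud (2008) agree with a given stepwise test, but the bound of a rejected hypothesis often stays on the border of that hypothesis. Brannath and Schmidt (2014) and Schmidt and Brannath (2014, 2015) removed this defect for particular tests by accepting fewer rejections. Brannath, Kluge and Scharpenberg (2024), cited below as BKS, did so for all graphical procedures. Their information weight $q$ governs a trade-off between rejections and mean confidence bounds. We ask how far this trade-off can be improved, both by tuning their method and by using any other.

Let $m\ge2$, $M=\{1,\dots,m\}$ and $0<\alpha<1/2$. We test $H_j:\theta_j\le0$, $j\in M$, from standardized estimates $X=\theta+Z$. Each $Z_j$ is standard normal, and the joint law of $Z$ belongs to a given class $\mathcal P$. *Arbitrary dependence* means that $\mathcal P$ contains every law with these marginals.

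Write $\bar\Phi=1-\Phi$ and $z_a=\bar\Phi^{-1}(a)$, with $z_0=\infty$. For data $x$, the shifted p-values are $p_j(\mu_j)=\bar\Phi(x_j-\mu_j)$, and $p_j=p_j(0)$. Inequalities between vectors, including strict ones, hold in every component.

An SCI is a measurable map $L:\mathbb R^m\to[-\infty,\infty)^m$ with $P(L(X)<\theta)\ge1-\alpha$ for all $\theta$ and all $P\in\mathcal P$. It rejects $H_j$ if $L_j\ge0$. It *reproduces* a test if, for all data, it rejects every hypothesis that the test rejects.

**Definition 1.1.** Following BKS, an SCI is *informative* if

(a) $L_i$ is finite whenever $H_i$ has no gatekeeper or one of its gatekeepers has a positive bound;

(b) $x'\ge x$ and $x_i'>x_i$ imply $L_i(x')\ge L_i(x)$, with strict inequality if $L_i(x)$ is finite.

We call an SCI *stable* if $P(L(X')<\theta)\ge1-\alpha$ for all $\theta$, all $P\in\mathcal P$ and every random vector $X'$ that satisfies, for each outcome, either $X'=X$ or $X'<X$.

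**Remark 1.2.**

(i) Every informative SCI is stable by (b), and so is every non-decreasing SCI. An SCI whose coverage needs only valid marginal p-values is also stable, because lowering $X$ keeps the p-values valid.

(ii) Let $L$ be stable, and let $y^1,\dots,y^r$ be data points at which it does not cover $\theta$. Replacing $X$ by one of these points whenever $X$ exceeds it gives

$$P\big(L(X)\not<\theta\ \text{ or }\ X>y^l\text{ for some }l\big)\le\alpha.\tag{1.1}$$

We call $D_j(x)=x_j-L_j(x)$ the *width* of the $j$th bound. For a graphical test $G$, the two sides of the trade-off are the worst-case total width and the worst-case power loss,

$$W(L)=\sup_{\theta,P}\ \mathrm E\sum_{j=1}^mD_j(X)^+,\qquad \Lambda(L)=\max_j\ \sup_{\theta,P}\big\{P(G\text{ rejects }H_j)-P(L_j(X)\ge0)\big\}.$$

Our first result concerns the existing method. Under arbitrary dependence, and for any graph that passes on level, continuous Bonferroni weights cannot make $\Lambda$ arbitrarily small (Theorem 2.1). For a fixed sequence of five hypotheses at $\alpha=0.025$, the loss is at least 24 percentage points for every $q$.

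Informativeness itself imposes no such floor (Proposition 2.4). What a small loss costs is width. For stable SCIs we bound this cost at individual data points (Theorem 2.6), determine it exactly when a test is to be reproduced (Theorem 2.7), and find its asymptotics as the loss tends to zero (Theorem 2.8).

Our construction uses the partitioning principle of Stefansson et al. (1988) and monotone levels as in Hommel et al. (2007). Its closest predecessor is Guilbaud (2009), who uses level left unspent by a closed test to sharpen the bounds of rejected hypotheses. We add that bounds of this kind are optimal and can be made informative. Benjamini et al. (2013) trade interval length against sign determinations in a two-sided problem. Kluge and Brannath (2026) extend informative SCIs to group sequential designs, and Brannath and Kluge (2026) give more general algorithms. We know of no earlier lower bound for the trade-off in graphical testing.

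Section 1.2 collects the facts on graphs that we need. Section 2 contains the general results, Section 3 applies them to three procedures, and Section 4 discusses their scope. Two longer proofs are in the Appendix.

### 1.2 Graphical multiple test procedures

A graph $G$ of Bretz et al. (2009) has initial levels that sum to $\alpha$ and non-negative transition weights with row sums at most one. We assume that each node can be reached from a node with positive initial level. The gatekeepers of a node with initial level zero are its direct predecessors.

Let $\alpha_j(J)$ be the level of $j\in J$ after all nodes outside $J$ have been deleted by the update rule. Bretz et al. show that it does not depend on the order of deletion. Put $\alpha_j(J)=0$ for $j\notin J$, and let $r(J)=\alpha-\sum_j\alpha_j(J)$. A deleted node passes on non-negative amounts whose total is at most its own level. Hence:

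- $\alpha_j(J)\ge\alpha_j(J\cup\{i\})$ for $i\ne j$;
- $r(J)\ge r(J\cup\{i\})\ge0$;
- deleting a node of level zero changes no level.

We call $J$ *exhaustive* if $r(J)=0$. By "$G$ at level $\gamma$" we mean that all levels are multiplied by $\gamma/\alpha$.

An *array* is a family of numbers $d_j(J)\in(-\infty,\infty]$, $j\in M$, $J\subseteq M$, such that

$$d_j(J)\le d_j(J\cup\{i\})\quad\text{for }i\ne j.\tag{1.2}$$

The sets $J$ with $x_j<d_j(J)$ for all $j\in J$ are then closed under unions. Let $A_d(x)$ be the largest of them, and let $T_d$ be the test that rejects all hypotheses outside $A_d(x)$. This set shrinks when $x$ increases or $d$ decreases. The graphical test is $T_\kappa$ with $\kappa_j(J)=z_{\alpha_j(J)}$.

**Lemma 1.3.** *Let $B_0$ exceed all finite entries of $\kappa$. Suppose that $x_i\ge B_0$ for all $i\notin J$, and put $A=A_\kappa(x)$. Then $x_j<\kappa_j(A\cap J)$ for all $j\in A\cap J$. In particular, $G$ rejects each $H_j$ with $j\in J$ and $x_j\ge\kappa_j(J)$.*

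*Proof.* Every $i\in A\setminus J$ has $\kappa_i(A)=\infty$, that is, level zero. Deleting these nodes changes no level, so $\kappa_j(A)=\kappa_j(A\cap J)\le\kappa_j(J)$ for $j\in A\cap J$. ∎

## 2 The trade-off

### 2.1 A limit for continuous weights

Let $a:\mathbb R^m\to[0,\alpha]^m$ be continuous with $\sum_ja_j\le\alpha$. We say that

$$L_j=\inf\{\mu_j:\mu\in C\},\qquad C=\{\mu\in\mathbb R^m:p_i(\mu_i)>a_i(\mu)\text{ for all }i\},$$

is an SCI *with continuous weights*. It is non-decreasing in the data, because $C$ shrinks as $x$ grows.

By Proposition 2.2 of BKS, their intervals are of this kind for every $q$. This remains true for their more general weight functions $Q_j$. The continuously weighted Holm procedure of Brannath and Kluge (2026) is another example.

For a permutation $\pi$ of $M$, write $J_k=\{\pi(k),\dots,\pi(m)\}$, and define

$$K(G)=\frac1\alpha\max_\pi\sum_{k=1}^m\alpha_{\pi(k)}(J_k).\tag{2.1}$$

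Each term is at least the initial level of its node. Thus $1\le K(G)\le m$, and $K(G)>1$ if the graph passes on any level. For a maximizing permutation, let $h\ge0$ solve $\sum_k\bar\Phi(\kappa_{\pi(k)}(J_k)+h)=\alpha$. Then $h>0$ if $K(G)>1$.

**Theorem 2.1.**

(a) *Every SCI with continuous weights satisfies $\sum_jp_j(L_j)\le\alpha$ for all data. In particular, the p-values of the hypotheses it rejects sum to at most $\alpha$.*

(b) *The supremum of the levels $\gamma\le\alpha$ at which $G$ can be reproduced by an SCI with continuous weights is $\alpha/K(G)$.*

(c) *Under arbitrary dependence, every SCI with continuous weights has $\Lambda(L)\ge2\Phi(h/2)-1$.*

For the intervals of BKS, equality in (a) appears in their Appendix B as a step in a convergence proof. Part (a) shows that continuity alone forces the inequality.

*Proof.* (a) For $0<\eta<1-\alpha$, the map $\mu\mapsto\big(p_j^{-1}(a_j(\mu)+\eta)\big)_j$ is continuous and takes values in a compact box. By Brouwer's theorem it has a fixed point $\mu$. This point lies in $C$, so $\sum_jp_j(L_j)\le\sum_jp_j(\mu_j)\le\alpha+m\eta$. Let $\eta\to0$.

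(b) Take a maximizing permutation, and let $S$ be the set of nodes with a positive term in (2.1). Choose data $x^\gamma$ with $p_{\pi(k)}=\gamma\alpha_{\pi(k)}(J_k)/\alpha$ on $S$ and with large components outside $S$. Then $G$ at level $\gamma$ rejects all of $S$. Otherwise, let $\pi(k)$ be the first retained node of $S$. All retained nodes of $S$ lie in $J_k$, which contradicts Lemma 1.3 and (1.2). The p-values in $S$ sum to $\gamma K(G)$, so (a) requires $\gamma\le\alpha/K(G)$.

Conversely, let $\gamma<\gamma'=\alpha/K(G)$ and $w_j(J)=\alpha_j(J)/\alpha$. With independent $\xi_i$, uniform on $[0,\eta]$, define

$$a_j(\mu)=\gamma'\,\mathrm E\,w_j\big(\{i:\mu_i+\xi_i\le\mu_j+\xi_j\}\big).$$

These functions are continuous, being convolutions of bounded functions with a density. Ties have probability zero, so their sum is at most $\gamma'K(G)=\alpha$.

Let $\mu\in C$. One of the intervals $(l\eta,(l+1)\eta]$, $l=0,\dots,m$, contains no component of $\mu$. For this $l$, put $J=\{i:\mu_i\le l\eta\}$. For $j\in J$, the random set above is contained in $J$, and hence

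$$p_j(m\eta)\ge p_j(\mu_j)>\gamma'w_j(J).$$

Since $p_j\ge p_j(m\eta)-m\eta$ and $p_j>0$, a sufficiently small $\eta$, independent of the data, gives $p_j>\gamma w_j(J)$ for all $j\in J$. So $G$ at level $\gamma$ retains all of $J$. Each rejected $H_j$ therefore has $\mu_j>0$ throughout $C$, which gives $L_j\ge0$.

(c) Let $Z_1=\dots=Z_m$ and $\theta=x^\alpha+(h/2)\mathbf 1$. The graph rejects all of $S$ when $Z_1\ge-h/2$. For $h'<h$, the p-values in $S$ at the point $x^\alpha+h'\mathbf 1$ sum to more than $\alpha$. By (a), $L$ retains some $j\in S$ at this point. By monotonicity it retains $H_j$ whenever $Z_1\le h'-h/2$. Thus $\Lambda(L)\ge\Phi(h/2)-\bar\Phi(h'-h/2)$. Let $h'\to h$. ∎

Suppose that every non-empty set is exhaustive. For a uniformly random permutation, the $k$th term of (2.1) then has mean $\alpha/(m-k+1)$. All such graphs therefore have $K(G)\ge1+1/2+\dots+1/m$.

### 2.2 Definition of confidence bounds

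We avoid Theorem 2.1 by using levels that depend only on the signs of the parameters. Put $F(u)=\inf_{P\in\mathcal P}P(Z<u)$. Under arbitrary dependence the Bonferroni inequality is sharp, so $F(u)\ge1-\alpha$ is equivalent to $\sum_j\bar\Phi(u_j)\le\alpha$.

**Definition 2.2.** A *scheme* is an array $d$ with $F(d(J))\ge1-\alpha$ for all $J\subseteq M$. Its *size* is $|d|=\max_J\sum_{j=1}^md_j(J)$.

All entries of a scheme are at least $z_\alpha$. The entries with $j\in J$ are critical values. The others describe the level that is kept for hypotheses already rejected.

**Algorithm 1.** Start with $J=M$. While some $j\in J$ has $x_j\ge d_j(J)$, remove it. By (1.2), the final set is $A=A_d(x)$. Put

$$L^d_j(x)=\begin{cases}x_j-d_j(A),&j\in A,\\ \max\{0,\,x_j-d_j(A)\},&j\notin A.\end{cases}$$

For $\eta>0$, define also

$$L_j^{d,\eta}(x)=L_j^d(x-\eta\mathbf 1)+\eta\,\Phi(x_j).$$

**Proposition 2.3.** *Let $d$ be a scheme.*

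(a) *$L^d$ is a non-decreasing SCI with the same rejections as $T_d$, and $W(L^d)\le|d|$.*

(b) *If $d$ is finite, then $L^{d,\eta}$ is an informative SCI that reproduces $T_{d+\eta}$, and $W(L^{d,\eta})\le|d|+m\eta$.*

(c) *If also $d\le\kappa+\eta'$ with $\eta'\ge0$, then $L^{d,\eta}$ misses a rejection of $G$ with probability at most $m2^m(\eta+\eta')$. The same number bounds $\Lambda(L^{d,\eta})$.*

*Proof.* (a) Let $J=\{j:\theta_j\le0\}$. The event $Z<d(J)$ has probability at least $1-\alpha$, and on it $J\subseteq A$. There are three cases.

- If $j\in J$, then $L_j^d\le X_j-d_j(J)<\theta_j$.
- If $j\in A\setminus J$, then $L_j^d<0<\theta_j$.
- If $j\notin A$, then both $0$ and $X_j-d_j(A)\le X_j-d_j(J)$ are smaller than $\theta_j$.

This proves coverage. Clearly $L_j^d\ge0$ exactly when $j\notin A$, and $D_j^+\le d_j(A)$.

Now let $x\le x'$, so that $A'=A_d(x')\subseteq A$. If $j\in A\setminus A'$, then $L_j^d(x)<0\le L_j^d(x')$. Otherwise the same formula applies at both points, and $d_j(A')\le d_j(A)$. Hence $L^d$ is non-decreasing.

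(b) With probability at least $1-\alpha$ we have $L^d(X-\eta\mathbf 1)<\theta-\eta\mathbf 1$, and then $L^{d,\eta}(X)<\theta$. The bounds are finite and non-decreasing, and the added term is strictly increasing in $x_j$. The other claims follow from $A_d(x-\eta\mathbf 1)=A_{d+\eta}(x)$ and $0<\Phi<1$.

(c) The SCI reproduces $T_{\kappa+\eta+\eta'}$. This test agrees with $T_\kappa$ unless some $X_j$ lies in an interval $[\kappa_j(J),\kappa_j(J)+\eta+\eta')$. There are at most $m2^m$ such events. ∎

For $0<\delta<\alpha/m$, define $d$ by

$$\bar\Phi(d_j(J))=\delta+\Big(1-\frac{m\delta}{\alpha}\Big)\Big(\alpha_j(J)+\frac{r(J)}m\Big).\tag{2.2}$$

We call $L^{[\delta]}=L^{d,\delta}$ the SCI with *reserve* $\delta$.

**Proposition 2.4.** *For every graph, $L^{[\delta]}$ is an informative SCI under arbitrary dependence. It satisfies $L_j^{[\delta]}(x)\ge x_j-z_\delta-\delta$ for all $x$ and $j$, and $\Lambda(L^{[\delta]})=O(\delta)$ as $\delta\to0$.*

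*Proof.* The levels (2.2) sum to $\alpha$, and the properties in Section 1.2 give (1.2). Each level is at least $\delta$ and at least $\alpha_j(J)-m\delta$. Hence $d\le z_\delta$ and $d\le\kappa+O(\delta)$. Apply Proposition 2.3. ∎

**Remark 2.5** (Gatekeeping). The reserve allows a hypothesis to be rejected before its gatekeepers. If this is unwanted, call $H_i$ open when some path leads to it from a node of positive initial level, with non-negative bounds at all nodes before $i$. Replace the bounds of all hypotheses that are not open by $-\infty$.

Coverage is preserved. The open set grows with the data, so the SCI stays informative. Proposition 2.3(c) also remains true, because level reaches a node only through rejected nodes. The width bound in Proposition 2.4 then applies to the open hypotheses.

### 2.3 Optimality of the confidence bounds

The bound $L_i^{[\delta]}$ may stay within $\delta$ of zero until $x_i$ reaches $z_\delta$. Our next result shows that a small power loss forces this behavior. It holds at individual data points.

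**Theorem 2.6.** *Assume arbitrary dependence, and let $L$ be stable with $\Lambda(L)\le\varepsilon$, where $0<\varepsilon<1/2$. Let $\{j\}$ be exhaustive, and let $x$ satisfy $p_j>\alpha+\varepsilon$. Then $L_j(x)<0$, and for every $i\ne j$,*

$$L_i(x)\le\max\{z_b-z_{b+\varepsilon},\ x_i-z_\varepsilon\},\qquad b=\alpha_i(\{i,j\}),\tag{2.3}$$

*where the first term is read as $0$ if $b=0$.*

*Consequently, there are constants $c_1,c_2>0$, depending only on $G$ and $\alpha$, with the following property. For small $\varepsilon$, the informative SCI $L^*=L^{[c_1\varepsilon]}$ has $\Lambda(L^*)\le\varepsilon$, and for all such $L$ and $x$,*

$$L_i(x)^+\le L_i^*(x)^++c_2/\sqrt{\log(1/\varepsilon)},\qquad i\in M.$$

*Proof.* Suppose that $L_j(y)\ge0$ at some point $y$. Apply (1.1) with $\theta_j=0$ and all other parameters tending to infinity. This gives $\bar\Phi(y_j)\le\alpha$. So $L$ rejects $H_j$ only if its p-value is at most $\alpha$, and $L_j(x)<0$.

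Assume that $t=L_i(x)$ violates (2.3). We can choose $\beta>\varepsilon$ with $\beta<p_i(t)$, with $\alpha+\beta<p_j$ and, if $b>0$, with $t+z_{b+\beta}\ge z_b$. Let $U$ be uniform on $(0,1)$, and set

$$\bar\Phi(Z_j)=U,\qquad\bar\Phi(Z_i)=\begin{cases}\alpha+\beta-U,&U<\alpha+\beta,\\U,&\text{otherwise.}\end{cases}$$

Both errors are standard normal. Take the other errors independent of them. Put $\theta_j=0$ and $\theta_i=t$, and let all other parameters tend to infinity. With probability $1-o(1)$, Lemma 1.3 then applies with $J=\{i,j\}$.

This set is exhaustive, so $\alpha_j(\{i,j\})=\alpha-b$. If $U\le\alpha-b$, the graph rejects $H_j$ directly. If $\alpha-b<U\le\alpha$, then $X_i>t+z_{b+\beta}\ge z_b$, so the graph rejects $H_i$ and then $H_j$. Therefore $L$ rejects the true hypothesis $H_j$ with probability at least $\alpha-\varepsilon-o(1)$. By the first paragraph, this event is contained in $\{U\le\alpha\}$.

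On the disjoint event $\{\alpha<U<\alpha+\beta\}$ we have $X_j>x_j$ and $X_i>x_i$. Thus $X>x$ on a part of this event of probability $\beta-o(1)$. At the point $x$, the SCI does not cover $\theta_i=t$. Now (1.1) gives $\alpha-\varepsilon+\beta\le\alpha$, a contradiction.

For the last assertion, choose $c_1<1$ by Proposition 2.4. The first term in (2.3) is $O(\varepsilon)$. The normal hazard rate at $z$ is at least $z$, so $z_{c_1\varepsilon}-z_\varepsilon\le\log(1/c_1)/z_\varepsilon$. Compare (2.3) with the lower bound in Proposition 2.4. ∎

We turn to an exact result, valid for every class $\mathcal P$. We say that $L$ *attains* an array $\lambda$ if there is a number $B$ with the following property. Whenever $j\in J$, $x_j>\lambda_j(J)$ and $x_i\ge B$ for all $i\notin J$, some $y\le x$ satisfies $L_j(y)\ge0$. Here we always take $\lambda_j(J)=\infty$ for $j\notin J$. Define

$$V(\lambda)=\inf\{|d|:d\text{ is a scheme and }d\le\lambda\}.\tag{2.4}$$

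This problem has $m2^m$ variables. Under arbitrary dependence it is convex, since $\bar\Phi$ is convex on $[0,\infty)$.

**Theorem 2.7.**

(a) *If a stable SCI $L$ attains $\lambda$, there is a scheme $d\le\lambda$ with the following property. For each $J\subseteq M$ there are parameters $\theta^{(n)}$, negative on $J$ and positive elsewhere, such that*

$$\liminf_{n\to\infty}\mathrm E\,D_j(\theta^{(n)}+Z)^+\ge d_j(J)\qquad\text{for all }j\in M,\ P\in\mathcal P.$$

*In particular, $W(L)\ge V(\lambda)$.*

(b) *Let $\lambda$ be the array of $G$ at a level $0<\gamma\le\alpha$. The minimum of $W$ over all stable SCIs that reproduce this test is $V(\lambda)$, and it is attained by some $L^d$. If $V(\lambda)<\infty$, then for each $\eta>0$ an informative SCI with $W\le V(\lambda)+m\eta$ reproduces $T_{\lambda+\eta}$.*

The proof is in Appendix A. Its idea is that a monotone bound cannot keep changing with the other estimates. In suitable remote regions, the SCI is therefore no better than one of fixed widths, and these widths form the scheme.

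Let $W^*(\varepsilon)$ be the infimum of $W(L)$ over all stable SCIs with $\Lambda(L)\le\varepsilon$. Let $s$ be the smallest size of an exhaustive set, and let $M_1=\{j:\{j\}\text{ is exhaustive}\}$. The following theorem is proved in Appendix B.

**Theorem 2.8.** *Fix $G$ and $\alpha$.*

(a) *Assume arbitrary dependence. If $s=m$, then $W^*(\varepsilon)$ is bounded. If $s<m$, then as $\varepsilon\to0$,*

$$W^*(\varepsilon)=(m-s)z_\varepsilon+\max_{S\text{ exhaustive},\ |S|=s}\ \sum_{j\in S}z_{\alpha_j(S)}+o(1).$$

(b) *Let $\mathcal P$ consist of one non-singular normal law with correlations $\rho_{ij}$. Assume that all initial levels are positive and that $M_1\ne\emptyset$. With $\sigma_{ij}=\sqrt{1-\max(\rho_{ij},0)^2}$,*

$$\lim_{\varepsilon\to0}\frac{W^*(\varepsilon)}{\sqrt{2\log(1/\varepsilon)}}=\max_{\emptyset\ne J\subseteq M_1}\ \sum_{i\notin J}\max_{j\in J}\sigma_{ij}.$$

*Parts (a) and (b) also hold if the infimum is restricted to informative SCIs.*

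(c) *Assume independent errors, $M_1\ne\emptyset$ and $0<\varepsilon<1/12$. Then every SCI with $\Lambda(L)\le\varepsilon$, stable or not, has $W(L)\ge(1-\alpha)(m-1)z_{6\varepsilon}$.*

## 3 Examples

### 3.1 Bonferroni-Holm procedure

Here $\alpha_j(J)=\alpha/|J|$ for $j\in J$, so $K(G)=1+1/2+\dots+1/m$ and $s=1$. Small information weights do not bring the intervals of BKS arbitrarily close to Holm's test. For example, with $m=2$ and p-values $0.4\alpha$ and $0.9\alpha$, Holm rejects both hypotheses, and no SCI with continuous weights does.

The intervals of BKS also have $W=\infty$ for every $q\in(0,1)$. To see this, let $x_1\to\infty$ while all other estimates stay below $z_\alpha$. Their fixed-point equation becomes $\bar\Phi(D_1)=(\alpha/m)q^{x_1-D_1}$, so that $D_1\sim\sqrt{2x_1\log(1/q)}$. Under arbitrary dependence, a small reserve therefore improves on every such $q$ in both $W$ and $\Lambda$.

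For step-down tests, problem (2.4) can be solved. Assume arbitrary dependence or a known non-singular equicorrelated normal law. Then $F$ is symmetric and $\{F\ge1-\alpha\}$ is convex. In the normal case this follows from log-concavity of the distribution function (Prékopa, 1973).

Let $c$ solve $F(c\mathbf 1)=1-\alpha$, and fix a budget $w\ge mc$. For $1\le k<m$, let $u_k$ be the smallest $u$ with

$$F(\underbrace{u,\dots,u}_{k},\underbrace{v,\dots,v}_{m-k})\ge1-\alpha,\qquad v=\frac{w-ku}{m-k},\tag{3.1}$$

and let $v_k$ be the corresponding $v$. Put $u_m=v_0=c$.

**Proposition 3.1.** *Under these assumptions, $d_j(J)=u_{|J|}$ for $j\in J$ and $d_j(J)=v_{|J|}$ for $j\notin J$ define a scheme with $W(L^d)\le w$.*

*Conversely, consider a step-down test with finite critical values $\lambda_1\le\dots\le\lambda_m$, where $\lambda_k$ applies when $k$ hypotheses remain. If a stable SCI with $W\le w$ reproduces it, then $\lambda_k\ge u_k$ for all $k$.*

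*Proof.* The set $C_w=\{y\in\mathbb R^m:F(y)\ge1-\alpha,\ \sum_jy_j=w\}$ is compact, convex and symmetric. Averaging coordinates within two blocks keeps a vector in $C_w$. Thus $u_k$ is the minimum over $C_w$ of the mean of the $k$ smallest coordinates, and $v_k$ is the maximum of the mean of the $m-k$ largest. Both are non-decreasing for $1\le k<m$. Since $(c,\dots,c,w-(m-1)c)\in C_w$, we also have $u_{m-1}\le c\le v_1$. So $d$ is a scheme of size $w$.

An SCI that reproduces the step-down test attains its array, with $B=\lambda_m$. For $|J|=k<m$, Theorem 2.7(a) gives a vector $y$ with $F(y)\ge1-\alpha$, with $\sum_jy_j\le w$ and with $y_j\le\lambda_k$ on $J$. Increasing a coordinate outside $J$ puts $y$ in $C_w$, whence $u_k\le\lambda_k$. For $k=m$ we obtain $F(\lambda_m\mathbf 1)\ge1-\alpha$, so $\lambda_m\ge c$. ∎

For each budget, one step-down test is thus best at all steps simultaneously. Table 1 shows that a width 5% above that of Bonferroni already triples the level of the last step.

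| $w/5$ | $k=5$ | $k=4$ | $k=3$ | $k=2$ | $k=1$ |
|---|---|---|---|---|---|
| 2.576 (Bonferroni) | 0.50 | 0.50 | 0.50 | 0.50 | 0.50 |
| 2.6 | 0.50 | 0.58 | 0.65 | 0.75 | 0.96 |
| 2.7 | 0.50 | 0.62 | 0.77 | 1.01 | 1.59 |
| 2.9 | 0.50 | 0.62 | 0.82 | 1.18 | 2.14 |
| ∞ (Holm) | 0.50 | 0.63 | 0.83 | 1.25 | 2.50 |

*Table 1. Best local levels $\bar\Phi(u_k)$ in percent, from (3.1), for $m=5$, $\alpha=2.5\%$ and arbitrary dependence.*

### 3.2 Fixed sequence procedure

Here $K(G)=m$ and $h=z_{\alpha/m}-z_\alpha$. At $\alpha=0.025$, Theorem 2.1(c) gives a power loss of at least 11 percentage points for $m=2$ and at least 24 for $m=5$. These figures come from perfectly correlated estimates. In long sequences the loss is severe under independence too.

**Proposition 3.2.** *Let the errors be independent, and let every $\theta_j$ equal $t=\sqrt{2\log m}+z_{\alpha/2}+1$. Fix $0<\zeta<1/2$ and put $n=\lceil m^{1/2+\zeta}\rceil$. With probability tending to one as $m\to\infty$:*

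(a) *the fixed sequence test and $L^{[\alpha/(2m)]}$ reject all $m$ hypotheses, also after the modification of Remark 2.5;*

(b) *no SCI with continuous weights rejects all of $H_1,\dots,H_n$.*

The intervals of BKS respect the order of the sequence. On the event in (b), they therefore make fewer than $n$ rejections for every choice of information weights.

*Proof.* Both procedures in (a) reject everything if $\min_jX_j\ge z_{\alpha/2}+1$. This fails with probability at most $m\bar\Phi(\sqrt{2\log m})\to0$.

For (b), put $\tau=\bar\Phi(t/2)=m^{-1/4+o(1)}$. Each event $X_j\le t/2$ has probability $\tau$ and implies $p_j\ge\tau$. By Chebyshev's inequality, at least $n\tau/2$ of the first $n$ events occur with probability tending to one. Then $\sum_{j\le n}p_j\ge n\tau^2/2\to\infty$, and Theorem 2.1(a) applies. ∎

### 3.3 A clinical trial example

BKS plan a trial with an efficacy and a safety hypothesis for each of two doses. Its graph is the cycle $E_1\to S_1\to E_2\to S_2\to E_1$, with initial level $0.0125$ at each efficacy hypothesis. In any order, the first two terms of (2.1) are at most $\alpha/2$. The order of the cycle gives $\alpha/2,\alpha/2,\alpha,\alpha$, so $K(G)=3$.

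Suppose that the p-values in this order are $0.01$, $0.01$, $0.02$ and $0.02$. The graph rejects all four hypotheses. By Theorem 2.1(a), an SCI with continuous weights rejects at most two.

With reserve $\delta=0.001$, formula (2.2) replaces the levels $0.0125$ and $0.025$ by $0.0115$ and $0.022$, and $L^{[\delta]}$ rejects all four. For all data, its efficacy bounds are at most $3.10$ standard errors below the estimates. This meets the requirement for superiority in the plan of BKS, whose level $0.00077$ corresponds to $3.17$ standard errors.

## 4 Discussion

The power loss of the existing informative SCIs has two sources. One is the continuity of the weights, which makes the rejected p-values share a single budget $\alpha$. This part can be avoided. The other is the level that must be withheld from the test if a bound is to follow its estimate at a bounded distance. No stable SCI avoids this part. For the examples of Section 3 under arbitrary dependence, power loss $\varepsilon$ costs a total width of $z_\alpha+(m-1)z_\varepsilon+o(1)$.

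**Known correlations.** BKS suggest the use of correlations as a further step. Theorem 2.8(b) shows what it can achieve in this trade-off. For Holm's test with a common correlation $\rho\in[0,1)$, the leading term of the width is multiplied by exactly $\sqrt{1-\rho^2}$. Knowing that the estimates are independent or negatively correlated leaves it unchanged.

**Restrictions and outlook.** The new bounds do not dominate those of BKS at every data point. For a moderately significant estimate, their bound can be clearly larger. Theorem 2.6 shows that, on the data it covers, such a gain rules out a very small power loss. It says nothing about data with $p_j\le\alpha+\varepsilon$ for all $j\in M_1$.

Both $W$ and $\Lambda$ are worst-case criteria, and the parameters in Theorem 2.7 are remote from the origin. Moreover, $W$ counts all $m$ bounds, so it is infinite if closed gates are reported as $-\infty$. In that case Theorems 2.6 and 2.7(a) are the relevant lower bounds. We have not determined the best trade-off at one fixed alternative, or the exact value for SCIs that are not stable.

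## A Proof of Theorem 2.7

### A.1 Construction of the array

Put $\hat L_j(x)=\sup_{y\le x}L_j(y)$ and $\hat D_j(x)=x_j-\hat L_j(x)$. Then $\hat D_j\le D_j$, and $\hat D_j$ is non-increasing in $x_i$ for $i\ne j$. We do not need it to be measurable.

For $n\in\mathbb N$, $J\subseteq M$ and $k\in\{0,\dots,n\}^m$, define

$$t_i(J,k)=\begin{cases}4n(k_i-n-1),&i\in J,\\4nk_i,&i\notin J.\end{cases}$$

Let $Q(J,k)=t(J,k)+[-n,n]^m$, and put

$$e_j(J,k)=\inf_{x\in Q(J,k)}\hat D_j(x)\in[-\infty,\infty].$$

For $k\in\{1,\dots,n\}^m$, let $k^j$ be obtained by lowering every entry except the $j$th by one. Moving a cube downwards in a direction $i\ne j$ cannot decrease the infimum. Hence

$$e_j(J,k)\le e_j(J,k^j),\qquad e_j(J,k)\le e_j(J\cup\{i\},k)\quad(i\ne j).\tag{A.1}$$

The map $k\mapsto k^j$ is injective, and at most $(m-1)n^{m-1}$ of its values lie outside $\{1,\dots,n\}^m$. Cancelling equal terms therefore gives

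$$\sum_{k\in\{1,\dots,n\}^m}\big\{\Phi(e_j(J,k^j))-\Phi(e_j(J,k))\big\}\le(m-1)n^{m-1}.$$

All summands are non-negative. Summing also over $j$ and $J$, we find one index $k=k(n)$ at which all $m2^m$ differences are at most $m^22^m/n$.

Pass to a subsequence on which every $e_j(J,k(n))$ converges to a limit $e_j(J)\in[-\infty,\infty]$. Then $e_j(J,k(n)^j)$ has the same limit. Define

$$d_j(J)=\min\{e_j(J),\lambda_j(J)\}.$$

By (A.1), $d$ satisfies (1.2), and clearly $d\le\lambda$.

### A.2 The array is a scheme

Fix $J$. Let $S=\{j:d_j(J)<\infty\}$, and choose real numbers $b_j>d_j(J)$ for $j\in S$. For large $n$, write $k=k(n)$ and $t=t(J,k)$. We construct a parameter $\theta\ge t-2n\mathbf 1$ and points $y^j$, $j\in S$, with

$$L_j(y^j)\ge\theta_j,\qquad y^j_j\le\theta_j+b_j,\qquad y^j_i\le t_i-3n\quad(i\ne j).\tag{A.2}$$

- If $j\notin S$, put $\theta_j=t_j$.
- If $j\in S$ and $b_j>e_j(J)$, then for large $n$ some $x\in Q(J,k^j)$ has $\hat D_j(x)<b_j$. Put $\theta_j=x_j-b_j\ge t_j-2n$. Since $\hat L_j(x)>\theta_j$, some $y^j\le x$ has $L_j(y^j)\ge\theta_j$. The position of the cube gives the rest of (A.2).
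- In the remaining case, $j\in J$ and $b_j>\lambda_j(J)$. Put $\theta_j=0\ge t_j$. Consider the point $x$ with $x_j=b_j$ and $x_i=t_i-3n$ for $i\ne j$. Its coordinates outside $J$ are at least $n\ge B$. Since $L$ attains $\lambda$, some $y^j\le x$ has $L_j(y^j)\ge0$.

Suppose that $Z_j>b_j$ for some $j\in S$ and that $Z>-n\mathbf 1$. Then (A.2) gives $\theta+Z>y^j$. By (1.1), for every $P\in\mathcal P$,

$$P(Z_j>b_j\text{ for some }j\in S)\le\alpha+m\bar\Phi(n).$$

Let $n\to\infty$ and then $b_j\downarrow d_j(J)$. The marginals have no atoms, so $F(d(J))\ge1-\alpha$. In particular, no entry is $-\infty$, and $d$ is a scheme.

### A.3 Proof of parts (a) and (b)

Put $\theta^{(n)}=t(J,k(n))$, which has the required signs. Each fixed $z\in\mathbb R^m$ eventually satisfies $\theta^{(n)}+z\in Q(J,k(n))$. Hence

$$\liminf_nD_j(\theta^{(n)}+z)\ge e_j(J)\ge d_j(J).$$

Fatou's lemma gives the inequality in (a). Summing over $j$ and maximizing over $J$ gives $W(L)\ge|d|\ge V(\lambda)$.

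For (b), Lemma 1.3 at level $\gamma$ shows that an SCI reproducing the test attains $\lambda$. This proves the lower bound. The set of schemes $d\le\lambda$ contains $\lambda$ and is closed in the compact space $[z_\alpha,\infty]^{m2^m}$. So the infimum in (2.4) is attained. For a minimizer $d$, the test $T_d$ rejects everything that $T_\lambda$ rejects. Proposition 2.3 gives the remaining claims. ∎

## B Proof of Theorem 2.8

### B.1 Reduction to schemes

Let $\Lambda(L)\le\varepsilon\le0.1$. We claim that $L$ attains $\kappa+10\varepsilon$. Choose $b$ with $m\bar\Phi(b)\le\varepsilon$. Suppose that $j\in J$, that $x_j>\kappa_j(J)+10\varepsilon$, and that $x_i\ge B_0+2b$ outside $J$.

Take $\theta_j=\kappa_j(J)$ and $\theta_i=x_i-b$ for $i\ne j$. By Lemma 1.3, $G$ rejects $H_j$ with probability at least $1/2-\varepsilon$. So $L$ rejects it with probability at least $1/2-2\varepsilon$. On the other hand,

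$$P(X\not\le x)\le\bar\Phi(10\varepsilon)+\varepsilon<1/2-2\varepsilon,$$

because $\Phi(u)-1/2>0.3u$ on $(0,1]$. Hence $L_j(y)\ge0$ for some $y\le x$, as claimed.

With $\eta=\varepsilon/(m2^{m+1})$, Theorem 2.7(a) and Proposition 2.3 now give

$$V(\kappa+10\varepsilon)\le W^*(\varepsilon)\le V(\kappa+\eta)+m\eta.\tag{B.1}$$

The upper bound uses only informative SCIs. Since $z_{C\varepsilon}-z_\varepsilon\to0$ for every constant $C>0$, it remains to evaluate $V(\kappa+\eta)$ as $\eta\to0$.

### B.2 Proof of part (a)

Let $S$ be exhaustive with $|S|=s$. All its levels are positive, since a node of level zero could be deleted. A scheme $d\le\kappa+\eta$ has $\bar\Phi(d_j(S))\ge\alpha_j(S)-\eta$ for every $j\in M$. The left sides sum to at most $\alpha=\sum_j\alpha_j(S)$. Hence $\bar\Phi(d_j(S))\le\alpha_j(S)+m\eta$ for every $j$, and

$$|d|\ge(m-s)z_{m\eta}+\sum_{j\in S}z_{\alpha_j(S)}-o(1).$$

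For the upper bound, use (2.2) with $\delta$ a small constant multiple of $\eta$, so that $d\le\kappa+\eta$. If $J$ is not exhaustive, then $r(J)>0$ and all $d_j(J)$ stay bounded.

If $J$ is exhaustive, then $S=\{j:\alpha_j(J)>0\}$ is exhaustive and has the same levels. Therefore

$$\sum_jd_j(J)=(m-|S|)z_\delta+\sum_{j\in S}z_{\alpha_j(S)}+o(1).$$

For $s=m$, all these sums are bounded. For $s<m$, the sets with $|S|=s$ eventually give the maximum. Together with (B.1), this proves (a).

### B.3 Proof of part (b)

For fixed $u$ and $v\to\infty$, the usual normal tail estimate gives

$$P(Z_j<u,\ Z_i\ge v)=\int_v^\infty\Phi\Bigg(\frac{u-\rho_{ij}t}{\sqrt{1-\rho_{ij}^2}}\Bigg)\,d\Phi(t)=\exp\Big\{-\frac{(1+o(1))v^2}{2\sigma_{ij}^2}\Big\}.\tag{B.2}$$

Put $\ell=\sqrt{2\log(1/\eta)}$. Let $d\le\kappa+\eta$ be a scheme, and let $j\in M_1$. Then $z_\alpha\le d_j(\{j\})\le z_\alpha+\eta$, so the event $Z_j\ge d_j(\{j\})$ has probability at least $\alpha-\eta$. Hence

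$$P\big(Z_j<z_\alpha,\ Z_i\ge d_i(\{j\})\big)\le\eta\qquad(i\ne j).$$

By (B.2), $d_i(\{j\})\ge(\sigma_{ij}-o(1))\ell$. By (1.2), the same bound holds for $d_i(J)$ whenever $j\in J$ and $i\notin J$. Summing over $i\notin J$ proves the lower bound.

For the upper bound, consider any $J$ that is not an exhaustive singleton. Then

$$P(Z_j\ge\kappa_j(J)\text{ for some }j\in J)<\alpha.$$

This is clear for $|J|\le1$. For $|J|\ge2$, the events overlap with positive probability, because all levels are positive and the law is non-singular. Choose $b$ so that $m\bar\Phi(b)$ is smaller than each of these finitely many gaps.

For $\zeta>0$, define

$$d_i(J)=\begin{cases}\kappa_i(J)+\eta,&i\in J,\\ \max\big\{b,\ (1+\zeta)\,\ell\max_{j\in J\cap M_1}\sigma_{ij}\big\},&i\notin J,\end{cases}$$

where an empty maximum is zero. This is an array. By the choice of $b$, it satisfies $F(d(J))\ge1-\alpha$ for all the sets just considered. For $J=\{j\}$ with $j\in M_1$, (B.2) with $u=z_\alpha+1$ gives

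$$1-F(d(J))\le\bar\Phi(z_\alpha+\eta)+o(\eta)\le\alpha$$

for small $\eta$. So $d$ is a scheme. Its size is at most $(1+\zeta)\ell$ times the constant in (b), plus a bounded term. Let $\zeta\to0$ and use (B.1).

### B.4 Proof of part (c)

We average over translations, as in the classical Hunt-Stein argument. Fix $j\in M_1$ and $\theta_j=0$, and choose $b$ with $m\bar\Phi(b)\le\varepsilon$. Draw the other parameters independently and uniformly from $[B_0+b,\ B_0+b+N]$, where $N=2/\varepsilon$.

By Lemma 1.3, $G$ rejects $H_j$ with probability at least $\alpha-\varepsilon$. Thus $\alpha-2\varepsilon\le P(L_j\ge0)\le\alpha$. For $i\ne j$, coverage now gives

$$P\big(L_j(X)<0,\ Z_i\ge D_i(X)\big)\le2\varepsilon.$$

The laws of $\theta_i+z$ and $\theta_i+Z_i$ differ in total variation by at most $(|z|+1)/N$. By independence, so do the law of $X$ given $Z_i=z$ and the unconditional law of $X$. Integrating over $z$ gives

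$$\mathrm E\big[\mathbf 1\{L_j<0\}\,\bar\Phi(D_i^+)\big]\le2\varepsilon+2/N=3\varepsilon.$$

Since $P(L_j<0)\ge1-\alpha>1/2$ and $\bar\Phi$ is convex on $[0,\infty)$, Jensen's inequality yields $\mathrm E[D_i^+\mid L_j<0]\ge z_{6\varepsilon}$. Multiply by $P(L_j<0)$ and sum over $i\ne j$. The supremum over $\theta$ is at least this average, which proves (c). ∎
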